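# The Exact Price of Anytime Estimation under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner that receives i.i.d. records one at a time, and publishes an estimate after each, must spread one privacy budget over infinitely many releases. The doubling trick does so with four times as many records as a learner that publishes once, at a known sample size. We determine the optimal factor. Under concentrated or Gaussian differential privacy it is asymptotically exactly 2. This holds for mean estimation in high dimension or at high privacy, and for every nonconstant smooth functional on a finite domain at high privacy. The result follows from a scalar recursion that characterizes all learning curves attainable while privacy noise dominates, including those of nonlinear and biased mechanisms. For arbitrary learning problems under pure differential privacy, we show that the factor 4 cannot be improved.

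## 1 Introduction

Statistics and models are rarely published only once. They are refreshed as data accumulate, usually with no end date. Differential privacy (DP) must then cover the whole sequence of releases, so accuracy obtained now from a record reduces what can be obtained from it later. Managing this trade-off is a basic problem for growing databases (Cummings et al., 2018) and for private learning platforms (Lécuyer et al., 2019).

There are two standard solutions. Continual counting mechanisms (Dwork et al., 2010; Chan et al., 2011) track every prefix sum, and their overhead grows with time. The doubling trick cuts an i.i.d. stream into batches of geometrically increasing size and uses each batch once. It needs four times as many records as a learner that knows its sample size. Thus the overhead on i.i.d. data is bounded, but to our knowledge its optimal value has not been determined, even for the mean of a bounded random variable. We ask: *Which learning curves can a single private mechanism attain, and how many more records does it need to be accurate at all times rather than at one?*

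The answer is governed by one number, a balance $y$. Each arriving record increases $y$ by one. A release as informative as the Gaussian mechanism on $g$ fresh records decreases $y^2$ by $g^2$. We show that every spending plan that does not overdraw this balance can be implemented. While privacy noise dominates, no private mechanism does asymptotically better.

Our results are the following.

- **Learning curves.** We prove matching upper and lower bounds in terms of the balance (Theorems 1–3 and Corollary 1). They apply to bounded means and to smooth functionals on finite domains.
- **The price is 2.** The optimal overhead in sample size tends to exactly 2 (Theorem 4). We also find its limit when only accuracies within a factor $R$ of each other matter. That limit is $2-(\pi^2+o(1))/\log^2R$ for large $R$.
- **Arbitrary problems.** Under pure DP, there is a learning problem on which the factor 4 of the doubling trick is optimal (Theorem 5).

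### 1.1 Related Work

**Continual release.** Most work on continual release concerns worst-case streams. Henzinger et al. (2023) give nearly tight bounds for the mean squared error of counting. Bairaktari et al. (2026) and Harrison and Leeman (2026) prove tight lower bounds for continual counting, and Jain et al. (2023) show polynomial gaps between continual and one-shot release for other problems. These lower bounds concern empirical statistics. They do not apply to population parameters, since a learner may weight i.i.d. records unequally. George et al. (2024) study continual estimation of a population mean under user-level privacy, at the level of rates.

**Batching and accounting.** Geometric batches are standard in private bandits (Sajed and Sheffet, 2019; Azize and Basu, 2022). Azize et al. (2025) obtain optimal regret by retaining the noisy statistics of earlier batches. Lécuyer et al. (2019) and Feldman and Zrnic (2021) keep separate budgets for blocks or individuals. We use the same kind of accounting and identify the optimal rule for drawing on these budgets.

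**Fixed-sample techniques.** The optimal shape of Gaussian noise for a given domain, and its dual description, are due to Nikolov and Tang (2024). Calibrating noise to an earlier private estimate appears in Biswas et al. (2020) and, with exact leading constants, in Takakura (2026). Our lower bound starts from fingerprinting and score arguments (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2023) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The new step is to track how much of the score the mechanism has yet to reveal.

## 2 Problem Settings

A stream is a sequence $x_1,x_2,\ldots$ in $\mathcal X\cup\{\bot\}$, where $\bot$ marks an absent record. Two streams are neighbors if they differ in a single position, at which one of them has $\bot$. This is the usual add-remove relation for streams (Kairouz et al., 2021). A mechanism $M$ outputs $Y_t$ at time $t$, using $x_1,\ldots,x_t$ and internal randomness.

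**Definition 1 (Privacy).** $M$ is *$\mu$-private* if it is $\mu^2/2$-zero-concentrated DP (Bun and Steinke, 2016). That is, for all $T$, all neighbors $x,x'$ and all $\lambda>1$, the Rényi divergence satisfies
$$D_\lambda\big(Y_{1:T}(x)\,\|\,Y_{1:T}(x')\big)\le\lambda\mu^2/2 .$$

Our mechanism also satisfies the stronger requirement of $\mu$-Gaussian DP (Dong et al., 2022). Theorems 1–4 therefore hold under either definition.

Accuracy is measured on i.i.d. records $X_t\sim P$, for a target $f(P)\in\mathbb R^d$. We consider two settings.

**(B) Bounded means.** Here $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$ and $f(P)=\mathbb E_PX$. Put
$$\sigma_P^2=\operatorname{tr}\operatorname{Cov}_P(X),\qquad\gamma_P=\sqrt d,\qquad\zeta=\mu/\sqrt d .$$

**(S) Smooth functionals.** Here $\mathcal X=\{1,\ldots,k\}$, so $P$ is a point of the simplex in $\mathbb R^k$. The map $f:\mathbb R^k\to\mathbb R^d$ is $C^2$, has bounded first and second derivatives, and is not constant on the simplex. An example is the population minimizer of ridge-regularized logistic regression with discrete features. Let $D_P$ be the Jacobian of $f$ at $P$, and let $C_Q=\operatorname{diag}(Q)-QQ^\top$. Put
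$$\sigma_P^2=\operatorname{tr}(D_PC_PD_P^\top),\qquad\gamma_P=\max_Q\operatorname{tr}\big[(D_PC_QD_P^\top)^{1/2}\big],\qquad\zeta=\mu,$$
where $Q$ ranges over the simplex. Both quantities are continuous in $P$, and $\sigma_P\le\gamma_P$.

Constants never depend on $\mu$. In (B) they do not depend on $d$, and in (S) they may depend on $f$. Our asymptotic results take $\zeta\to0$, which in (B) includes fixed $\mu$ and $d\to\infty$. Define $\gamma=\sup_P\gamma_P$ and
$$V_P(n)=\frac{\sigma_P^2}{n}+\frac{\gamma_P^2}{\mu^2n^2},\qquad V(n)=\sup_PV_P(n),\qquad\omega(n)^2=\frac1n+\frac1{\zeta^2n^2}.$$
In both settings $V(n)$ is within constant factors of $\omega(n)^2$. Privacy noise dominates when $n\ll\zeta^{-2}$.

Write $L_t(M,P)=\mathbb E\|Y_t-f(P)\|^2$ and $L_t(M)=\sup_PL_t(M,P)$. The fixed-sample minimax risk is $L_n^*=\inf_ML_n(M)$, where the infimum is over $\mu$-private mechanisms.

**Definition 2 (Price of anytime estimation).** Let
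$$N^*(\alpha)=\min\{n:L_n^*\le\alpha^2\},\qquad N_M(\alpha)=\min\{t:L_u(M)\le\alpha^2\text{ for all }u\ge t\}.$$
For $R\in(1,\infty]$, the price is
$$\Pi(\alpha_0,R)=\inf_M\ \sup_{\alpha>0,\ \alpha_0/R\le\alpha\le\alpha_0}\frac{N_M(\alpha)}{N^*(\alpha)} .$$

The benchmark $N^*$ may use a different mechanism, with a full budget, for each accuracy $\alpha$.

## 3 Preliminaries

### 3.1 Gaussian Mechanism

Let $\psi$ be a vector-valued function of a record. A *noise shape* for $\psi$ is a pair $(\bar\psi,\Gamma)$ with $\Gamma\succ0$ and
$$(\psi(x)-\bar\psi)^\top\Gamma^{-1}(\psi(x)-\bar\psi)\le1\qquad\text{for all }x\in\mathcal X .$$
Adding $\mathcal N(0,\Gamma/\mu^2)$ to $\sum_{s:x_s\ne\bot}a_s(\psi(x_s)-\bar\psi)$ is $|a_s|\mu$-Gaussian DP for record $s$. Under adaptive composition, the squares of these parameters add (Dong et al., 2022). In (B), the shape $(0,I)$ applied to the sum of $n$ records gives an estimator with risk $V_P(n)$.

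### 3.2 Existing Anytime Mechanisms

The doubling trick runs a fixed-sample learner on disjoint batches of sizes $1,2,4,\ldots$. At time $t$, the last complete batch has more than $t/4$ records.

For means, one can also pool the noisy batch averages with inverse-variance weights. Suppose batches end at times $r^j$. The squared batch sizes up to time $r^j$ sum to approximately $r^{2j}(r-1)/(r+1)$, and the estimate is used until time $r^{j+1}$. The overhead while privacy noise dominates is therefore $r\sqrt{(r+1)/(r-1)}$. Its minimum is about $3.33$, attained at the golden ratio.

Optimal matrix factorizations for counting inflate the noise by a factor of about $(\log T)/\pi$ over a horizon $T$ (Henzinger et al., 2023). Their overhead is unbounded as $\zeta\to0$.

## 4 Sharp Lower Bounds

**Definition 3 (Admissible schedule).** A sequence of reals $0=n_0\le n_1\le n_2\le\cdots$ is *admissible up to time $T$* if the recursion
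$$y_0=0,\qquad y_t=\sqrt{(y_{t-1}+1)^2-(n_t^2-n_{t-1}^2)}\tag{1}$$
has a nonnegative radicand for all $t\le T$. It is *admissible* if this holds for every $T$.

We call $n_t$ the effective sample size and $y_t$ the balance. Induction gives $y_t^2+n_t^2\le t^2$, so $n_t\le t$.

**Lemma 1 (Comparison).** Let $r_t,m_t\ge0$ satisfy $r_0=m_0=0$ and
$$r_t^2+m_t^2-m_{t-1}^2\le(r_{t-1}+1)^2\qquad(t\le T).$$
Then every nondecreasing sequence with $0\le n_t\le m_t$ is admissible up to time $T$.

*Proof.* We show by induction that $y_t$ is defined and $y_t^2+n_t^2\ge r_t^2+m_t^2$. If this holds at $t-1$, then $y_{t-1}\ge r_{t-1}$. Hence
$$(y_{t-1}+1)^2+n_{t-1}^2\ge(r_{t-1}+1)^2+m_{t-1}^2\ge r_t^2+m_t^2\ge n_t^2 .\qquad\square$$

**Theorem 1 (Lower bound).** In (B) or (S), for every $\eta\in(0,1)$ there are $\alpha_1,\zeta_1>0$ such that the following holds for $\zeta\le\zeta_1$ and every $\mu$-private $M$.

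(a) For all $t$, $\;L_t(M)\ge\min\{\alpha_1^2,(1-\eta)V(t)\}$.

(b) There is an admissible schedule such that, for all $t$,
$$L_t(M)\ge\min\Big\{\alpha_1^2,\ (1-\eta)\frac{\gamma^2}{\mu^2n_t^2}\Big\}.$$

*Proof outline.* Draw $P$ from a suitable prior. Let $v_s$ be the conditional expectation of the score of record $s$ given $P$ and the transcript, divided by $\mu$. Privacy gives $\|v_s\|\le1$ in $L^2$. Causality makes $v_s$ orthogonal to everything published before time $s$.

Split $v_1+\cdots+v_t$ into the part determined by the first $t$ outputs, of norm $n_t$, and the remainder, of norm $r_t$. The triangle inequality and Pythagoras' theorem give the hypothesis of Lemma 1. An accurate estimate must correlate with the score, which forces $n_t$ to be large. Appendix A gives the full proof. $\square$

## 5 Mean Estimation via Proportional Withdrawal

### 5.1 The Procedure

Each record $s$ holds a credit $w_s$, initially one. Every release draws on the records in proportion to their remaining credits. This proportionality is the equality case of the triangle inequality in the lower bound.

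We state the procedure for both settings. In (B), take $\psi(x)=x$, use the single shape $(0,I)$, and output $\hat p$ itself. Section 6 specifies the choices for (S).

**Algorithm 1.** The inputs are an admissible schedule and a finite menu of noise shapes. Initialize $v=0$, $H=0$ and $\hat p=0$. At each time $t$:

1. Set $w_t=1$.
2. While $v<n_t^2$, make the following withdrawal.
   - Set $y=\sum_{s\le t}w_s$, $\;g=\sqrt{\min\{n_t^2-v,\max\{1,v\}\}}$ and $a_s=gw_s/y$.
   - Choose the shape $(\bar\psi,\Gamma)$ in the menu that minimizes $\operatorname{tr}(D_{\hat p}\Gamma D_{\hat p}^\top)$.
   - With fresh noise $\xi\sim\mathcal N(0,\Gamma/\mu^2)$, compute
   $$Z=g\bar\psi+\sum_{s\le t:\,x_s\ne\bot}a_s(\psi(x_s)-\bar\psi)+\xi .$$
   - Update $w_s\leftarrow\sqrt{w_s^2-a_s^2}$, $\;v\leftarrow v+g^2$, $\;H\leftarrow H+gZ$ and $\hat p\leftarrow H/v$.
3. Output $Y_t=f(\hat p)$.

A withdrawal multiplies all credits by $\sqrt{1-g^2/y^2}$, so it preserves $y^2+v$. The total credit at the end of time $t$ is therefore the balance $y_t$ of (1), and admissibility ensures $g\le y$. The algorithm needs to know $n_t$ only at time $t$. The cap $\max\{1,v\}$ matters only in (S).

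**Proposition 1 (Privacy).** Algorithm 1 is $\mu$-Gaussian DP, and hence $\mu$-private.

*Proof.* Let $a_{s,j}$ be the coefficient of record $s$ in withdrawal $j$, taken as zero before the record arrives. These coefficients depend only on the schedule. The update of $w_s$ gives $\sum_ja_{s,j}^2\le1$. Each shape is a function of earlier releases, so the composition rule of Section 3.1 applies. $\square$

### 5.2 Error Analysis

Consider the state after any positive number of withdrawals, and let $n^2=v=\sum_jg_j^2$. Since $\sum_sa_{s,j}=g_j$,
$$\hat p=\sum_s\nu_s\psi(X_s)+\frac1{n^2}\sum_jg_j\xi_j,\qquad\nu_s=\frac1{n^2}\sum_jg_ja_{s,j}.\tag{2}$$
The weights $\nu_s$ are deterministic, nonnegative, and sum to one. The Cauchy–Schwarz inequality gives $\nu_s\le1/n$, so
$$\sum_s\nu_s^2\le1/n.\tag{3}$$

**Theorem 2 (Upper bound for means).** In (B), Algorithm 1 satisfies $L_t(M,P)\le V_P(n_t)$ for every $d$, $\mu$ and $P$, and every $t$ with $n_t>0$.

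*Proof.* The estimate (2) is unbiased, and its two terms are independent. By (3), the first has total variance at most $\sigma_P^2/n_t$. The second has total variance $d/(\mu^2n_t^2)$. $\square$

### 5.3 A Schedule That Uses Half of the Data

The schedule $n_t^2=t(t+2)/4$ solves (1) with $y_t=t/2$. By Lemma 1, the schedule $n_t=t/2$ is also admissible.

With the first of these schedules and without the cap, the credits are proportional to $s$. The mechanism for (B) becomes
$$\bar Z_t=\frac{2}{t(t+1)}\sum_{s\le t}sX_s+\mathcal N\Big(0,\frac{4I}{\mu^2(2t+1)}\Big),\qquad Y_t=\frac{\sum_{u\le t}(2u+1)\bar Z_u}{t(t+2)}.\tag{4}$$
It uses independent noise and stores two vectors. Linearly increasing weights are familiar from stochastic gradient methods (Lacoste-Julien et al., 2012). By Theorem 2, for every $n$ and $P$, the risk of $Y_{2n}$ is at most that of the Gaussian mechanism that spends the entire budget on $n$ records.

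## 6 Smooth Functionals

In (S), let $\psi(x)=e_x$ be the $x$-th basis vector, so that $\hat p$ estimates $P$. The best noise shape depends on the unknown $P$. Algorithm 1 selects it from its own earlier releases, and those releases still count fully toward the estimate.

**Theorem 3 (Upper bound for smooth functionals).** In (S), for every $\eta>0$ there are a finite menu and $\alpha_2>0$ with the following property. For every $\mu$, every admissible schedule and every $P$, Algorithm 1 satisfies
$$L_t(M,P)\le V_P(n_t)+\eta V(n_t)\qquad\text{whenever }\omega(n_t)\le\alpha_2 .$$

The proof is in Appendix B.

**Corollary 1 (All learning curves).** In (B) or (S), for every $\eta>0$ there is $\delta>0$ such that the following holds for $\zeta\le\delta$. For every $\mu$-private $M$ there is an instance $M'$ of Algorithm 1 such that
$$L_t(M')\le(1+\eta)L_t(M)$$
simultaneously for all $t\le\delta\zeta^{-2}$ with $L_t(M)\le\delta$.

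*Proof.* Use the schedule given by Theorem 1(b). At the stated times $1/(\zeta n_t)=O(\sqrt\delta)$, so $\omega(n_t)$ is small. Since $n_t\le t\le\delta\zeta^{-2}$, we have $V(n_t)\le(1+O(\delta))\gamma^2/(\mu n_t)^2$. Now apply Theorem 2 or 3. $\square$

## 7 The Price of Anytime Estimation

For $c\in(1,2)$, define
$$\Lambda(c)=\exp\int_0^{\sqrt{1-c^{-2}}}\frac{u\,du}{u^2-u+c^{-2}} .$$
This function increases continuously and strictly from $1$ to $\infty$. Let $c(R)$ be its inverse, and set $c(\infty)=2$.

**Theorem 4 (Exact price).** In (B) or (S), fix $R\in(1,\infty]$. If $\alpha_0\to0$ and $\zeta/\alpha_0\to0$, then
$$\Pi(\alpha_0,R)\to c(R).$$
In particular, the price of serving all accuracies $\alpha\le\alpha_0$ tends to 2.

*Proof outline.* Overhead $c$ requires $n_t\ge t/c$. In the continuous limit of (1), the ratio $u=y_t/t$ then obeys
$$t\,u\,u'=-(u^2-u+c^{-2}).$$
The right side has a real zero exactly when $c\ge2$. For $c<2$, the balance is exhausted once time has grown by the factor $\Lambda(c)$. Appendix C gives the full proof. $\square$

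For example, $\Lambda(1.5)\approx3.5$ and $\Lambda(1.8)\approx52$. With $h^2=c^{-2}-1/4$, we have $\log\Lambda(c)=\pi/(2h)+O(1)$ as $c\uparrow2$. This gives $c(R)=2-(\pi^2+o(1))/\log^2R$.

**Comparison with existing mechanisms.** While privacy noise dominates, the overheads for mean estimation are as follows.

| Mechanism | Sample size | Mean squared error |
|---|---|---|
| Matrix factorization for counting | unbounded | unbounded |
| Doubling trick | 4 | 16 |
| Pooled geometric batches | 3.33 | 11.09 |
| Mechanism (4) | **2** | **4** |
| Lower bound for all mechanisms | **2** | **4** |

**Very large samples.** The condition $\zeta/\alpha_0\to0$ ensures that the range of accuracies includes some at which privacy noise dominates. For fixed $d$ and $\mu$, the overhead in (B) vanishes as $t\to\infty$ under a different post-processing of (4).

Indeed, $\hat S_u=\frac12\big((u+1)\bar Z_u+\sum_{i<u}\bar Z_i\big)$ equals $X_1+\cdots+X_u$ plus noise. Use the estimate $\sum_u\hat S_u/\sum_uu$, where $u$ ranges over the last $\lceil\sqrt t\rceil$ times. Its weights on the records are nonnegative, sum to one, and are at most $1/(t-\sqrt t)$. The coefficient of $\bar Z_u$ is $O(t^{-1/2})$ in that range and $O(1/t)$ before it. The risk is therefore $\sigma_P^2/t+O(t^{-3/2})$.

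## 8 Arbitrary Learning Problems under Pure Privacy

We now consider $\varepsilon$-DP, which requires that the probability of each event of the transcript change by a factor of at most $e^\varepsilon$ between neighbors. A learning problem consists of a family of distributions and a loss function. Define $N^*(\alpha,\beta)$ and $N_M(\alpha,\beta)$ as in Definition 2, requiring instead that for every $P$ the loss at the given time be at most $\alpha$ with probability at least $1-\beta$.

The doubling trick applies to any fixed-sample learners, with overhead 4. No general method does better.

**Theorem 5 (Optimality of doubling).** For every $\varepsilon>0$ there is a learning problem with the following property. For every $c<4$ there is $\beta>0$ such that every $\varepsilon$-DP mechanism $M$ satisfies
$$\limsup_{\alpha\to0}\frac{N_M(\alpha,\beta)}{N^*(\alpha,\beta)}\ge c .$$

*Proof outline.* The distribution hides independent secrets, and recovering the $j$-th one gives loss $1/j$. That secret can be recovered from about $j$ records. A packing argument (Hardt and Talwar, 2010) shows that the indices of all secrets recovered by time $t$ sum to at most about $t$. The mechanism thus faces the online bidding problem, whose optimal deterministic ratio is 4 (see Chrobak et al., 2008). Appendix D gives the full proof. $\square$

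## 9 Conclusion

For bounded means and smooth functionals under concentrated or Gaussian privacy, publishing at all times costs asymptotically a factor of exactly 2 in sample size. The recursion (1) describes every learning curve attainable while privacy noise dominates, and proportional withdrawal attains each of them. For arbitrary problems under pure privacy, the optimal factor is 4. We have not determined the exact factor for means under pure privacy, or for arbitrary problems under concentrated privacy.

## Appendix A. Proof of the Lower Bound

For random vectors in $\mathbb R^d$, write $\langle A,B\rangle=\mathbb E[A^\top B]$ and $\|A\|_2=\langle A,A\rangle^{1/2}$. We draw $P$ from a prior and then draw $X_1,\ldots,X_T$ i.i.d. from $P$. Let $X_{-s}$ denote these records with the $s$-th omitted, and let $W_t=Y_t-f(P)$.

### A.1 A Fingerprinting Lemma with Exact Constants

**Lemma 2.** In (B), let $P_0$ be uniform on $\{\pm d^{-1/2}\}^d$. In (S), let $P_0$ be any interior point of the simplex with $\sigma_{P_0}>0$. For every $\eta\in(0,1)$ there are $\alpha_1,\zeta_1>0$, a prior, and bounded maps $\ell_P,\ell'_P$ into $\mathbb R^d$ with mean zero under $P$, such that the following holds.

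Write $\ell_s=\ell_P(X_s)$ and $\ell'_s=\ell'_P(X_s)$. If $\zeta\le\zeta_1$ and $M$ is $\mu$-private, then:

1. $\|\ell'_s\|_2\le1$.
2. $\|\mathbb E[\ell_s\mid P,X_{-s},Y_{1:T}]\|_2\le\mu$ for all $s\le T$.
3. If $L_t(M)\le\alpha_1^2$, then
$$\sum_{s\le t}\langle W_t,\ell_s\rangle\ge(1-\eta)\gamma_{P_0},\qquad\sum_{s\le t}\langle W_t,\ell'_s\rangle\ge(1-\eta)\sigma_{P_0}.$$

*Proof for (B).* Let $X=d^{-1/2}B$, where the coordinates $B_j\in\{\pm1\}$ are independent with means $\theta_j$. Draw the $\theta_j$ independently from the density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. Call the joint prior density $\varrho$. The score of one record has coordinates $S_j=(B_j-\theta_j)/(1-\theta_j^2)$.

The function $\varrho(\theta)\,\mathbb E_\theta W_{t,j}$ vanishes at $\theta_j=\pm\delta$, so its derivative in $\theta_j$ integrates to zero. Since $f=\theta/\sqrt d$, summing over $j$ gives
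$$\sum_{s\le t}\langle W_t,S(X_s)\rangle=\sqrt d-\langle W_t,\nabla\log\varrho\rangle\ge\sqrt d\,(1-\alpha_1\pi/\delta).$$
Set $\ell_P=(1-\delta^2)S$ and $\ell'_P=\ell_P/\sqrt d$. Claim 1 holds because $\mathbb E_\theta S_j^2=1/(1-\theta_j^2)$. Claim 3 holds if we choose first $\delta$ and then $\alpha_1$ small in terms of $\eta$.

For claim 2, condition on $\theta$ and $X_{-s}$. Let $q_x$ be the law of $Y=Y_{1:T}$ when record $s$ equals $x$. Pinsker's inequality in each coordinate, and superadditivity of relative entropy with respect to a product measure, give
$$\mathbb E\big\|\mathbb E[B-\theta\mid Y]\big\|^2\le2I(B;Y)\le2\,\mathbb E\,\mathrm{KL}(q_{X_s}\|q_\bot)\le\mu^2 .$$
Each coordinate of $\ell_P$ is $B_j-\theta_j$ times a factor in $[0,1]$ that depends only on $\theta$. Claim 2 follows, for every $\mu$. $\square$

*Proof for (S).* Let the prior density $\varrho$ be the square of a smooth function supported within distance $\delta$ of $P_0$, inside the simplex. Its Fisher information is finite.

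Take any $\beta:\{1,\ldots,k\}\to\mathbb R^d$ with $\sum_x\beta(x)=0$. Each coordinate $\beta_j$ is a direction tangent to the simplex, with score $\beta_j(x)/P(x)$. The same integration by parts gives
$$\sum_{s\le t}\Big\langle W_t,\frac{\beta(X_s)}{P(X_s)}\Big\rangle\ge\mathbb E\sum_x\beta(x)^\top D_Pe_x-\alpha_1\big\|(\partial_{\beta_j}\log\varrho)_{j\le d}\big\|_2 .\tag{5}$$

Let $\phi(x)=D_{P_0}e_x$. Let $Q$ attain the maximum defining $\gamma_{P_0}$, and put $A=\operatorname{Cov}_Q(\phi)$, with pseudo-inverse $A^+$. Define
$$b=(A^+)^{1/2}(\phi-\mathbb E_Q\phi),\qquad\beta(x)=Q(x)b(x),\qquad\beta'(x)=P_0(x)\frac{\phi(x)-\mathbb E_{P_0}\phi}{\sigma_{P_0}} .$$
Then $\sum_x\beta(x)^\top\phi(x)=\gamma_{P_0}$ and $\sum_x\beta'(x)^\top\phi(x)=\sigma_{P_0}$. Also $\sum_x\|\beta'(x)\|^2/P_0(x)=1$.

Set $\ell_P=(1-\eta/2)\beta/P$ and $\ell'_P=(1-\eta/2)\beta'/P$. By continuity and (5), claims 1 and 3 hold if first $\delta$ and then $\alpha_1$ are small.

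For claim 2, condition on $P$ and $X_{-s}$, and define $q_x$ as before. Privacy makes $q_x$ and $q_\bot$ mutually absolutely continuous. Let $r_x=dq_x/dq_\bot$ and $\bar r=\sum_xP(x)r_x$. Since $\mathbb E_Qb=0$,
$$\mathbb E\Big\|\mathbb E\Big[\frac{\beta(X_s)}{P(X_s)}\,\Big|\,Y\Big]\Big\|^2=\mathbb E_\bot\frac{\|\sum_xQ(x)b(x)(r_x-1)\|^2}{\bar r}\le\max_{x,x'}\mathbb E_\bot\frac{(r_x-1)^2}{r_{x'}} .$$
The last step uses Bessel's inequality, which applies because $\mathbb E_Qbb^\top\preceq I$, and the convexity of $1/u$.

The Rényi bounds in both directions give $\mathbb E_\bot r_x^\lambda\le e^{\lambda(\lambda-1)\mu^2/2}$ for $\lambda\ge1$ and for $\lambda\le0$. Let $\mu\le1/8$. Taking $\lambda=\pm1/\mu$ yields $\mathbb E_\bot e^{|\log r_x|/\mu}\le2e$. Since $|r^{\pm1}-1|\le|\log r|\,e^{|\log r|}$, it follows that $\mathbb E_\bot(r_x^{\pm1}-1)^4=O(\mu^4)$. By the Cauchy–Schwarz inequality,
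$$\mathbb E_\bot\frac{(r_x-1)^2}{r_{x'}}=\mathbb E_\bot(r_x-1)^2+\mathbb E_\bot\big[(r_x-1)^2(r_{x'}^{-1}-1)\big]\le e^{\mu^2}-1+O(\mu^3).$$
After multiplication by $(1-\eta/2)^2$, this is at most $\mu^2$ for small $\mu$. $\square$

### A.2 Proof of Theorem 1(a)

Suppose $L_t(M)\le\alpha_1^2$, and take $T=t$. Put $A_s=\mathbb E[W_t\mid P,X_{-s}]$, so that
$$\|W_t\|_2^2=\|A_s\|_2^2+\|W_t-A_s\|_2^2 .$$

The vector $\ell_s$ is orthogonal to $A_s$, and $W_t-A_s$ is a function of $(P,X_{-s},Y_{1:t})$. Claim 2 therefore gives $\langle W_t,\ell_s\rangle\le\mu\|W_t-A_s\|_2$.

The vectors $\ell'_u$ are mutually orthogonal, so claim 1 gives
$$\sum_{u\ne s}\langle W_t,\ell'_u\rangle=\Big\langle A_s,\sum_{u\ne s}\ell'_u\Big\rangle\le\sqrt{t-1}\,\|A_s\|_2 .$$

Average both bounds over $s$, and apply claim 3 and Jensen's inequality. We obtain
$$L_t(M)\ge(1-\eta)^2\Big(\frac{(t-1)\sigma_{P_0}^2}{t^2}+\frac{\gamma_{P_0}^2}{\mu^2t^2}\Big)\ge(1-\eta)^2(1-\zeta^2)V_{P_0}(t),$$
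where the last step uses $\sigma_{P_0}\le\zeta\gamma_{P_0}/\mu$.

In (B), $V_{P_0}=V$. In (S), compactness gives finitely many interior points $P_i$ with $\max_iV_{P_i}(t)\ge(1-\eta)V(t)$ for all $t$ and $\mu$. Interior points with $\sigma_{P_i}=0$ also have $\gamma_{P_i}=0$ and can be dropped. Take the smallest $\alpha_1$ and $\zeta_1$ over the remaining points, and rescale $\eta$. $\square$

### A.3 Proof of Theorem 1(b)

Choose $P_0$ in Lemma 2 with $\gamma_{P_0}\ge(1-\eta)\gamma$, and fix $T$. Let $E_t$ denote conditional expectation given $(P,Y_{1:t})$. These operators form an increasing family of orthogonal projections. Define
$$v_s=E_T\ell_s/\mu,\qquad U_t=\sum_{s\le t}v_s,\qquad n_t=\|E_tU_t\|_2,\qquad r_t=\|U_t-E_tU_t\|_2 .$$

Claim 2 and Jensen's inequality give $\|v_s\|_2\le1$. Given $P$, the record $X_t$ is independent of $Y_{1:t-1}$, so $E_{t-1}v_t=0$. Hence $E_{t-1}U_t=E_{t-1}U_{t-1}$. This shows that $n_t\ge n_{t-1}$, and that
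$$r_t^2+n_t^2-n_{t-1}^2=\|U_t-E_{t-1}U_t\|_2^2=\|(U_{t-1}-E_{t-1}U_{t-1})+v_t\|_2^2\le(r_{t-1}+1)^2 .$$

By Lemma 1, $(n_t)$ is admissible up to time $T$. The value $n_t=\|E_t\sum_{s\le t}\ell_s\|_2/\mu$ does not depend on $T$, so the schedule is admissible.

Finally, $W_t$ is a function of $(P,Y_{1:t})$. If $L_t(M)\le\alpha_1^2$, claim 3 gives
$$(1-\eta)^2\gamma\le\mu\langle W_t,E_tU_t\rangle\le\mu n_t\sqrt{L_t(M)} .$$
Rescaling $\eta$ completes the proof. $\square$

## Appendix B. Proof of Theorem 3

### B.1 The Menu

We construct a finite menu such that, for every $P$ in the simplex, some shape satisfies $\operatorname{tr}(D_P\Gamma D_P^\top)\le\gamma_P^2+\eta$. This is a version of the duality of Nikolov and Tang (2024), which we prove directly.

Fix $P$ and $\delta>0$, and put $G=(D_P^\top D_P+\delta I)^{1/2}$. Let $Q$ maximize the trace of $A=(GC_QG+\delta I)^{1/2}$ over the simplex. The derivative of $C_Q$ in the direction $e_x-Q$ is $(e_x-Q)(e_x-Q)^\top-C_Q$. First-order optimality therefore gives
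$$(e_x-Q)^\top GA^{-1}G(e_x-Q)\le\operatorname{tr}(A^{-1}GC_QG)\le\operatorname{tr}A .$$
So $\bar\psi=Q$ and $\Gamma=(\operatorname{tr}A)G^{-1}AG^{-1}$ form a noise shape. It satisfies
$$\operatorname{tr}(D_P\Gamma D_P^\top)\le\operatorname{tr}(G^2\Gamma)=(\operatorname{tr}A)^2 .$$

At $\delta=0$, the matrices $GC_QG$ and $D_PC_QD_P^\top$ have the same nonzero eigenvalues for every $Q$. Hence $\operatorname{tr}A\to\gamma_P$ as $\delta\to0$. For small $\delta$, the shape meets the required bound on a neighborhood of $P$. Compactness gives a finite menu.

### B.2 Error Analysis

Below, $K$ denotes constants that depend only on $f$ and the menu. Let $v_j$, $\hat p_j$ and $\Gamma_j$ be the values of $v$, $\hat p$ and $\Gamma$ after withdrawal $j$.

Given all the records and the earlier noise, $\xi_j$ is a centered Gaussian with covariance at most $KI/\mu^2$. By (2), (3) and Hoeffding's lemma, each coordinate of $\hat p_j-P$ is sub-Gaussian with scale $K\omega(\sqrt{v_j})$. Thus
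$$\mathbb E\|\hat p_j-P\|^4\le K\omega(\sqrt{v_j})^4 .\tag{6}$$

For each shape in the menu, the map $p\mapsto\operatorname{tr}(D_p\Gamma D_p^\top)$ is bounded and Lipschitz. The selection rule and (6) therefore give
$$\mathbb E\operatorname{tr}(D_P\Gamma_jD_P^\top)\le\gamma_P^2+\eta+K\min\{1,\omega(\sqrt{v_{j-1}})\},$$
where $\omega(0)=\infty$.

Let $n=n_t$, and suppose $\omega(n)\le1$. The cap on $g$ ensures that $v_{j-1}\ge v_j/2$ whenever $v_j>2$. Also $\omega(m)\le(n/m)\omega(n)$ for $m\le n$. Hence
$$\sum_jg_j^2\min\{1,\omega(\sqrt{v_{j-1}})\}\le2+\int_0^{n^2}\omega\big(\sqrt{u/2}\big)\,du\le Kn^2\omega(n).$$

The noise terms in (2) are uncorrelated with each other and with the records. Combining the last two displays with (3) gives
$$\mathbb E\|D_P(\hat p-P)\|^2\le V_P(n)+(\eta+K\omega(n))\,\omega(n)^2 .$$
By (6), the Taylor remainder $f(\hat p)-f(P)-D_P(\hat p-P)$ has $L^2$ norm at most $K\omega(n)^2$. So $L_t(M,P)$ obeys the same bound with a larger $K$.

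The ratio $\omega(n)^2/V(n)$ is bounded by a constant depending only on $f$. Rescaling $\eta$ and then choosing $\alpha_2$ small proves the theorem. $\square$

## Appendix C. Proof of Theorem 4

**Lemma 3.** Fix $c\in(1,2)$. As $T_0\to\infty$, the last time up to which the schedule $n_t=(t/c)\mathbf 1\{t\ge T_0\}$ is admissible is $(\Lambda(c)+o(1))T_0$.

*Proof.* Put $\kappa=c^{-2}$ and $z_t=y_t^2/T_0^2$. Then $z_{T_0}=1-\kappa$, and for $t>T_0$,
$$z_t-z_{t-1}=\frac1{T_0}\Big(2\sqrt{z_{t-1}}-\frac{2\kappa t}{T_0}\Big)+\frac{1+\kappa}{T_0^2}.$$
This is an Euler scheme for $z'=2\sqrt z-2\kappa\tau$ with $z(1)=1-\kappa$. Substituting $\sqrt z=\tau u$ gives $\tau uu'=-(u^2-u+\kappa)$, which is negative because $\kappa>1/4$. Separating variables shows that $z$ first reaches zero at $\tau=\Lambda(c)$.

On $[1,\tau_1]$ with $\tau_1<\Lambda(c)$, the solution stays away from zero. The vector field is Lipschitz there, so the scheme converges uniformly. Once $\sqrt{z_t}\le\kappa/2$, every further step decreases $z_t$ by at least $\kappa/(2T_0)$, provided $T_0$ is large. The radicand then becomes negative within $2z_tT_0/\kappa+1$ steps. Letting $\tau_1\uparrow\Lambda(c)$ proves the claim. $\square$

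**The benchmark.** Let $N(\alpha)$ be the positive real solution of $V(N)=\alpha^2$. It tends to infinity uniformly over $\alpha\le\alpha_0$. Since $nV(n)$ is nonincreasing, changing the risk by a factor $1+o(1)$ changes $N$ by a factor $1+o(1)$.

The schedule $n_t=n\mathbf 1\{t\ge n\}$ is admissible. Theorems 1(a), 2 and 3 therefore give
$$N^*(\alpha)=(1+o(1))N(\alpha)\qquad\text{uniformly over }\alpha\le\alpha_0 .$$

Now let $R$ be finite and $\alpha\in[\alpha_0/R,\alpha_0]$. At $n=\gamma/(\mu\alpha)$, the sampling term of $V(n)$ is $O(\zeta\alpha)=o(\alpha^2)$. On this range we thus have $N(\alpha)=(1+o(1))\gamma/(\mu\alpha)$. Write $N_0=\gamma/(\mu\alpha_0)$.

**Upper bounds.** For $R=\infty$, use the schedule $n_t=t/2$. Theorems 2 and 3 give $N_M(\alpha)\le(2+o(1))N(\alpha)$ for all $\alpha\le\alpha_0$.

For finite $R$, take $c\in(c(R),2)$, $R'\in(R,\Lambda(c))$ and $T_0=\lfloor cN_0\rfloor$. Follow the schedule of Lemma 3 until time $\lfloor R'T_0\rfloor$, and keep it constant afterwards. This schedule is admissible for large $N_0$. Theorems 2 and 3 give $N_M(\alpha)\le(c+o(1))N(\alpha)$ throughout $[\alpha_0/R,\alpha_0]$.

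**Lower bounds.** Let $R$ be finite. Suppose that, along a subsequence, some mechanisms achieve a ratio at most $c_1$, where $1<c_1<c(R)$. Choose $c_1<c_2<c<c(R)$ and $R'\in(\Lambda(c),R)$, and put $T_0=\lceil c_2N_0\rceil$.

For $T_0\le t\le R'T_0$, the accuracy $\alpha=c_2\gamma/(\mu t)$ eventually lies in $[\alpha_0/R,\alpha_0]$. It satisfies $N_M(\alpha)\le c_1N^*(\alpha)\le t$, so $L_t(M)\le\alpha^2$.

Apply Theorem 1(b) with $\sqrt{1-\eta}\ge c_2/c$. It gives an admissible schedule with $n_t\ge t/c$ at all these times. By Lemma 1, the schedule of Lemma 3 is then admissible up to time $\lfloor R'T_0\rfloor$. This contradicts $R'>\Lambda(c)$.

Finally, $\Pi(\alpha_0,\infty)\ge\Pi(\alpha_0,R)$ for every finite $R$, and $c(R)\to2$ as $R\to\infty$. $\square$

## Appendix D. Proof of Theorem 5

**The problem.** A record is a sequence $z=(z_1,z_2,\ldots)$ with $z_j\in\{1,\ldots,\lceil e^{\varepsilon j}\rceil\}$. The distributions are the point masses. An output is a pair $(j,a)$. Its loss is $1/j$ if $a=z_j$, and $2$ otherwise.

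For a given $j$, the exponential mechanism (McSherry and Talwar, 2007) selects $a$ with probability proportional to $e^{\varepsilon m_a}$, where $m_a$ counts the records whose $j$-th entry is $a$. Adding a record multiplies every weight, and their sum, by factors in $[1,e^\varepsilon]$. The mechanism is therefore $\varepsilon$-DP. On $n$ records it fails with probability at most $\lceil e^{\varepsilon j}\rceil e^{-\varepsilon n}$. Hence $N^*(1/j,\beta)\le j+O(1)$ for fixed $\varepsilon$ and $\beta$.

We may assume $c>1$. Choose $\eta>0$ with $c'=(1+\eta)^2c<4$, and an integer $K\ge2$ with $c'(c'/4)^{K-2}<1$. Put $G=4^K\lceil1/\eta\rceil$ and $\beta=1/(2G)$.

Suppose that $M$ violates the conclusion. Then, for every $z$ and every sufficiently large $t$, the output $Y_t$ is a correct pair with $j\ge t/c$ with probability at least $1-\beta$. The threshold on $t$ does not depend on $z$.

**Packing.** Draw the $z_j$ independently and uniformly. Let $S_t$ be the set of indices $j$ for which $(j,z_j)$ has been output by time $t$, and let $B_t=\sum_{j\in S_t}j$.

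On the stream consisting only of $\bot$, the transcript is independent of $z$. Given that transcript, the events $\{j\in S_t\}$ are independent and have probabilities at most $te^{-\varepsilon j}$. With $\delta=\eta/(2+2\eta)$, we get
$$\mathbb E_\bot e^{(1-\delta)\varepsilon B_t}\le\prod_{j\ge1}\big(1+te^{-\delta\varepsilon j}\big)=e^{O(\log^2t)} .$$
Passing to the true stream multiplies probabilities by at most $e^{\varepsilon t}$. Markov's inequality then gives
$$\Pr[B_t>(1+\eta)t]\le e^{-\eta\varepsilon t/2+O(\log^2t)}\to0 .$$

**Bidding.** Take a large integer $\tau$ and let $t_1=\lceil1/\eta\rceil\tau$. Consider the grid of multiples of $\tau$ in $[t_1,4^Kt_1]$, which has at most $G$ points. By a union bound, some outcome satisfies
$$\max S_t\ge t/c\qquad\text{and}\qquad B_t\le(1+\eta)t$$
at every grid point. Fix such an outcome.

Let $j_i=\max S_{t_i}$, and let $t_{i+1}$ be the first multiple of $\tau$ that exceeds $cj_i$. Since $cj_i\ge t_i\ge\tau/\eta$,
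$$t_i<t_{i+1}\le(1+\eta)cj_i\le c't_i .$$
So $t_1,\ldots,t_K$ all lie in the grid, and $j_{i+1}\ge t_{i+1}/c>j_i$.

Put $b_0=0$ and $b_i=j_1+\cdots+j_i$. The indices $j_1,\ldots,j_{i+1}$ are distinct elements of $S_{t_{i+1}}$, so
$$b_{i+1}\le B_{t_{i+1}}\le c'j_i=c'(b_i-b_{i-1}).$$
For $i\ge2$, the ratios $q_i=b_i/b_{i-1}$ exceed one. They satisfy $q_2\le c'$ and
$$q_{i+1}\le c'(1-1/q_i)\le(c'/4)\,q_i .$$
Thus $q_K\le c'(c'/4)^{K-2}<1$, a contradiction. $\square$
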